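# The Price of Coverage for Set-Valued Policies: Exact Minimax Constants with Many Treatments and Gaussian Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued policy should contain an optimal treatment with probability $1-\alpha$, and it should lead to a good final choice, as measured by its set-policy value. We compute what the first requirement costs in terms of the second. We consider $J$ equally likely strata, $K\to\infty$ treatments with propensities of order $1/K$, Gaussian outcomes of known variance, and many more than $\log(JK)$ observations per cell. The final choice is uniform or follows the propensity score.

To first order, conditional coverage multiplies the sample size needed for a given minimax regret by exactly $1+(1-\alpha)^2$. Conditional coverage of all tied optimal treatments multiplies it by $(2-\alpha)^2+(1-\alpha)^2$. Marginal coverage is as costly as conditional coverage when $\log J\le K^{o(1)}$. When $\log J\ge K^{1+\varepsilon}$, its factor drops to $\max\{1,2(1-\sqrt\alpha)^2\}$, so it is free exactly when $\alpha\ge 3/2-\sqrt2\approx0.086$. Procedures with finite-sample coverage attain all these factors. In balanced trials, valid Greatest Lower Bound rules with intervals of common width have a factor of at least $4$.

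## 1 Introduction

Fuentes-Vicente et al. [1] propose to recommend a set of treatments and leave the final decision to a clinician. They judge a set by its *coverage* of an optimal treatment and by its *set-policy value* (SPV), the mean outcome once the clinician has chosen from it. Their Greatest Lower Bound (GLB) method targets conditional coverage, and their conformal method targets marginal coverage. In their simulations, the best sets have about the same value as the best single-valued policies.

The two criteria nevertheless conflict. Coverage requires keeping treatments that might be optimal, and the SPV penalizes each one that is not. The guarantees in [1] leave open how much value must be lost, whether GLB loses more than necessary, and whether marginal coverage is cheaper than conditional coverage. We answer these questions in a stratified Gaussian model with many treatments.

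**Contributions:** Under Assumption 1 below, we find the first-order minimax regret under conditional and strict coverage, for both the uniform and the propensity SPV (Theorem 1). For marginal coverage we find it in two ranges of the number of strata, and the answers differ. The lower bounds apply to all procedures. In balanced trials, we also show that ties can force almost all of the single-valued worst-case regret on a covering procedure while the plug-in policy loses almost nothing (Proposition 1). In the same design, GLB with intervals of common width needs at least twice the optimal sample size (Proposition 2). A new benchmark inside GLB and a randomized threshold give the matching upper bounds (Section 4).

**Related work:** Sets containing the best population go back to subset selection [2], where minimaxity has been studied for set size [3]. The average shortfall of the selected populations, which is the regret under uniform choice, is part of the loss used by Bickel and Yahav [4] in their study of optimal invariant rules.

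The closest recent optimality result is that of Kim and Ramdas [5]; see also [6]. They use a sample split, much as GLB does, and obtain locally minimax *rates* for excluding a given suboptimal index, under far weaker distributional assumptions than ours. The rate cannot reveal the price of coverage, because all our minimax regrets have the same order. Decisions based on prediction sets for outcomes, rather than for optimal treatments, are studied in [7, 8].

Our benchmark belongs to the family of bounds that adapt to the number of near-winners [9, 10], and it uses the conditioning idea of [11]. We also borrow sparse Gaussian mixtures [12], moment-matching priors [13], a construction like the dual polynomial for OR [14], deconvolution kernels [15], and the idea behind Tweedie's formula [16]. Pooling strata to meet an average criterion goes back to Robbins [17]. To our knowledge, the constants under coverage and the separation between marginal and conditional coverage are new.

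## 2 Background and Notations

We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$ with treatments in $\mathcal A=[K]$, under the identifiability assumptions of [1]. Let $\mu(x,a)$ be the conditional mean outcome, $e(a|x)$ the propensity score, and $\Pi^\star(x)=\arg\max_a\mu(x,a)$.

**Assumption 1 (Model).** The covariate $X$ is uniform on $[J]$. Given $(X,A)$, we have $Y\sim\mathcal N(\mu(X,A),\sigma^2)$. The functions $\mu$ and $e$ are unknown and satisfy $|\mu|\le1$ and $\eta/K\le e(a|x)\le1/(\eta K)$. The constants $\sigma>0$, $\eta\in(0,1]$ and $\alpha\in(0,1)$ are fixed and known. Set
$$m=\frac{\eta n}{JK},\qquad \tau=\frac{\sigma}{\sqrt m},\qquad s=\sqrt{2\log K}.$$
Limits are taken as $K\to\infty$, with $J$ and $n$ depending on $K$ and $m/\log(JK)\to\infty$.

**Choice functions and regret.** A procedure maps the data, and possibly external randomness, to nonempty sets $\hat C(x)\subseteq\mathcal A$. The clinician draws a treatment from the law $\delta(\hat C(x),x)$ on $\hat C(x)$.

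**Definition 1 (Diffuse choice).** A choice function $\delta$ is *diffuse* if it does not depend on $\mu$ and gives each element of a set $\mathcal C$ probability at most $\Gamma/|\mathcal C|$, for a constant $\Gamma\ge1$. It may depend on $e$.

The uniform and propensity choice functions of [1] are diffuse, with $\Gamma=1$ and $\Gamma=\eta^{-2}$. We fix a diffuse $\delta$ throughout. The *regret* of a procedure is the optimal policy value minus its expected SPV:
$$E\big[\max_a\mu(X,a)-\mu(X,\hat A)\big],\qquad \hat A\sim\delta(\hat C(X),X),$$
where $X$ is a new patient.

**Coverage.** With probabilities taken over the training data and the randomization, we consider three requirements:

- *marginal:* $\Pr(\Pi^\star(X)\cap\hat C(X)\ne\emptyset)\ge1-\alpha$;
- *conditional:* $\Pr(\Pi^\star(x)\cap\hat C(x)\ne\emptyset)\ge1-\alpha$ for every $x$;
- *strict:* $\Pr(\Pi^\star(x)\subseteq\hat C(x))\ge1-\alpha$ for every $x$.

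The first two are those of [1]. The third is a conditional version of their strict coverage metric. Let $\mathcal R_{\rm marg}$, $\mathcal R_{\rm cond}$ and $\mathcal R_{\rm strict}$ be the minimax regrets among procedures that meet the requirement throughout the model. Let $\mathcal R_{\rm none}$ be the unconstrained minimax regret.

**The Gaussian experiment.** Appendix A reduces the problem to independent observations
$$Z_{xa}=\theta_{xa}+\xi_{xa},\qquad \xi_{xa}\sim\mathcal N(0,1),$$
with means and regrets measured in units of $\tau$. A *balanced trial*, with exactly $m$ observations in each cell $(x,a)$, gives this experiment exactly, with $\theta=\mu/\tau$. We drop the index $x$ when discussing one stratum.

## 3 The Price of Coverage

**Theorem 1.** *Under Assumption 1, for every diffuse choice function:*

*(a) $\mathcal R_{\rm none}\sim\tau s$.*

*(b) For any number of strata,*
$$\mathcal R_{\rm cond}\sim\tau s\sqrt{1+(1-\alpha)^2},\qquad \mathcal R_{\rm strict}\sim\tau s\sqrt{(2-\alpha)^2+(1-\alpha)^2}.$$

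*(c) If $\log J\le K^{o(1)}$, then $\mathcal R_{\rm marg}\sim\mathcal R_{\rm cond}$.*

*(d) If $\log J\ge K^{1+\varepsilon}$ for some fixed $\varepsilon>0$, then*
$$\mathcal R_{\rm marg}\sim\tau s\,\max\{1,\ \sqrt2\,(1-\sqrt\alpha)\}.$$
*The lower bound in (d) holds for any number of strata.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Part (a) is the familiar cost of selecting one of $K$ means and serves as the reference. Since $\tau\propto n^{-1/2}$, the squared constants are sample-size factors.

| Requirement | $\alpha=0.1$ | $\alpha=0.05$ | $\alpha\downarrow0$ |
|---|---|---|---|
| None | 1 | 1 | 1 |
| Marginal, $\log J\ge K^{1+\varepsilon}$ | 1 | 1.21 | 2 |
| Marginal, $\log J\le K^{o(1)}$ | 1.81 | 1.90 | 2 |
| Conditional | 1.81 | 1.90 | 2 |
| Strict | 4.42 | 4.71 | 5 |

**Where the constants come from.** Measure gaps in units of $\tau s$, and suppose that $K^\beta$ treatments are tied. They can hide a better treatment up to $u=\sqrt\beta$ above them. The remaining treatments, placed up to $w=\sqrt{1-\beta}$ below them, produce more look-alikes than there are tied treatments.

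A single-valued policy pays the gap $u$. A covering set cannot rule out that the tied group is optimal. Except with probability $\alpha$, it must keep the look-alikes and pay $w$ as well. Maximizing $u+(1-\alpha)w$ over $u^2+w^2=1$ gives the conditional constant.

With enough strata, one can learn how often a hidden treatment is present without locating it. This lowers the marginal constant. Part (c) shows that even quasi-polynomially many strata are too few for this.

**Ties.** Theorem 1 compares worst cases. At individual parameters, coverage is costly even when part (d) says that it is free in the minimax sense.

**Proposition 1.** *Consider balanced trials with any number of strata, and let $\varepsilon>0$. For any procedures with marginal coverage, there are parameters at which their regret is at least $(1-\alpha-\varepsilon)\tau s$ for large $K$, while the plug-in policy $x\mapsto\arg\max_aZ_{xa}$ has regret $o(\tau)$.*

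The proof is in Appendix D.

## 4 Minimax Set-Valued Policy Learning

### 4.1 Greatest lower bound method

GLB keeps every treatment whose upper confidence bound reaches the lower bound of a benchmark treatment, namely the one with the greatest lower bound. The authors of [1] note that the benchmark may have to be selected on a separate fold.

**Proposition 2.** *Consider balanced trials, and GLB with intervals centered at the cell means and of a common deterministic width.*

*(i) Without a separate fold, bounds at the nominal level $1-\alpha/2$ give worst-case coverage tending to $0$. Any width that restores marginal coverage gives worst-case regret at least $(2-o(1))\tau s$.*

*(ii) Suppose that a fixed fraction $\rho\in(0,1)$ of each cell selects the benchmark and the rest gives the bounds. For any width, the worst-case regret is at least $(1-o(1))\tau s/\sqrt{\rho(1-\rho)}\ge(2-o(1))\tau s$.*

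See Appendix D. The sample-size factor of GLB is thus at least $4$, whereas the optimal factor is below $2$. The loss can be removed by changing the benchmark.

**A step-up benchmark.** In one stratum, let $Z_{(1)}\ge\dots\ge Z_{(K)}$ be the ordered observations, $\hat a=\arg\max_aZ_a$ and $\theta^\star=\max_a\theta_a$. Let $S(t)=\{a:Z_a\ge t\}$ and $N(t)=|S(t)|$. Define
$$\gamma=\frac{\alpha}{4\log(eK)},\qquad q(k)=\sqrt{2\log(k/\gamma)},$$
$$\hat k=\max\{k:Z_{(1)}-Z_{(k)}\le q(k)\},\qquad L=Z_{(1)}-q(\hat k).$$
By maximality of $\hat k$, we have $N(L)=\hat k$. With $U$ uniform on $[0,1]$ and independent of the data, we use four sets:
$$C_0=\{\hat a\},\qquad C_1=S(L-q(1)),\qquad C_2=S(L-q(\hat k)),\qquad C_U=C_1\cap S(Z_{(1)}-sU).$$
The set $C_1$ is GLB with benchmark $L$. Finally, let $\omega=(Z_{(1)}-\theta^\star)/s$ be the rescaled winner's curse. It satisfies $E\omega\ge0$.

**Proposition 3 (Coverage).** *For every $K\ge2$, every $\theta$ and every optimal treatment $a^\star$,*
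$$\Pr(a^\star\notin C_1)\le2\gamma,\qquad \Pr(\Pi^\star\not\subseteq C_2)\le3\gamma,\qquad \Pr(a^\star\notin C_U)\le2\gamma+E\omega .$$

For a set $\mathcal C$ with choice probabilities $\delta_a$, put $D(\mathcal C)=(Z_{(1)}-\sum_a\delta_a\theta_a)/s$. The regret of $\mathcal C$, divided by $s$, is $D(\mathcal C)-\omega$.

**Proposition 4 (Regret).** *Let $u=\min\{1,q(\hat k)/s\}$ and $w=\sqrt{1-u^2}$. There is a random variable $\varrho\ge0$ with $\sup_\theta E\varrho\to0$ such that*
$$D(C_0)\le u+\varrho,\qquad D(C_1)\le u+w+\varrho,\qquad D(C_2)\le2u+w+\varrho,$$
$$E[D(C_U)\mid Z]\le u+w-uw+\varrho .$$

For conditional coverage, we return $C_0$ with probability $\alpha-2\gamma$ and $C_1$ otherwise. For strict coverage, we return $C_0$ with probability $\alpha-3\gamma$ and $C_2$ otherwise. Without the coin flip, $C_1$ and $C_2$ have sample-size factors at most $2$ and $5$.

### 4.2 Marginal coverage with an estimated randomness level

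The conformal method of [1] randomizes labels at a level $r$, and its guarantee requires $r$ to exceed an unknown value. We randomize the threshold instead. By Proposition 3, the resulting loss of coverage is controlled by the average winner's curse
$$b=\frac1J\sum_xE\omega_x,$$
which can be estimated.

**Proposition 5.** *If $\log J\ge K^{1+\varepsilon}$, there are a statistic $\hat b$ and numbers $\zeta_K\to0$ such that $\Pr(b\le\hat b\le b+\zeta_K)\ge1-\gamma$ for every $\theta$.*

Put $\alpha'=\alpha-3\gamma$ and $r(y)=\alpha'/\max\{y,\alpha'\}$.

> **Algorithm 1.** Compute $\hat b$ from all strata. In each stratum, draw independent uniform variables $U$ and $V$. Return $C_U$ if $V\le r(\hat b)$, and $C_1$ otherwise.

Algorithm 1 has marginal coverage in finite samples and attains the constant in Theorem 1(d). None of our procedures uses $\delta$.

## 5 Conclusion

With many treatments and Gaussian outcomes, conditional coverage at a small level $\alpha$ nearly doubles the required sample size, and strict coverage nearly quintuples it. Marginal coverage can be cheaper, but only with a very large number of strata.

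These constants are first-order limits in $K$ and should not be read as numerical predictions for a handful of treatments. The estimator $\hat b$ is a theoretical device. For $\log J$ between $K^{o(1)}$ and $K^{1+\varepsilon}$, we prove only that the marginal constant lies between those of parts (d) and (c).

## A Reduction to the Gaussian experiment

Let $n_{xa}$ be the number of observations in cell $(x,a)$, and let $\epsilon_K^2=6\log(JKm)/m\to0$. By Chernoff's inequality and a union bound, each of the following events has probability at least $1-1/m$ for large $K$:

- $\mathcal E_1$: every cell has $n_{xa}\ge(1-\epsilon_K)m$;
- $\mathcal E_2$: every cell with $e(a|x)=\eta/K$ has $n_{xa}\le(1+\epsilon_K)m$.

Note that $1/m=o(\tau)$.

**Upper bounds.** On $\mathcal E_1$, add independent Gaussian noise to the cell means so that each has variance $\tau^2/(1-\epsilon_K)$, and rescale. Given the design, this is the Gaussian experiment. Off $\mathcal E_1$, or if $\epsilon_K\ge1$, return $\mathcal A$. Coverage is preserved. The regret is at most $(1+o(1))\tau$ times the Gaussian regret, plus $2/m$.

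**Lower bounds.** Give $\lfloor K/2\rfloor$ *active* treatments propensity $\eta/K$. The others have mean $0$ and share the remaining probability equally. Their propensities lie in $[1/K,(2-\eta)/K]$, which Assumption 1 allows.

Given the Gaussian experiment for the active treatments, draw a design. On $\mathcal E_2$, simulate outcomes with $\mu=\tau\theta/\sqrt{1+\epsilon_K}$, by adding noise to obtain the cell means and then using sufficiency. Run the given procedure on these data. Off $\mathcal E_2$, return $\mathcal A$.

Since $\tau s\to0$, the resulting rule inherits coverage for all $\|\theta\|_\infty\le4s$. Its regret is at most $(1+o(1))/\tau$ times the original regret, plus $o(1)$.

Because $\log\lfloor K/2\rfloor\sim\log K$, Appendix C writes $K$ for the number of active treatments and allows additional treatments of known mean $0$.

## B Upper bounds

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. Integrating $\varphi(t+y)=\varphi(t)e^{-ty-y^2/2}$ over $t\ge z$ gives
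$$\bar\Phi(z+y)\le e^{-zy-y^2/2}\,\bar\Phi(z)\qquad(z\in\mathbb R,\ y\ge0).\tag{1}$$

### B.1 Proof of Proposition 3

We first show that, for every fixed $t$,
$$\Pr(\theta_{\hat a}\le t<L)\le\gamma.\tag{2}$$
Condition on $S(t)$. If it is empty, then $L<t$. Otherwise put $k=N(t)$. By (1), each $a\in S(t)$ with $\theta_a\le t$ exceeds $t+q(k)$ with conditional probability at most $\gamma/k$. With probability at least $1-\gamma$, none does. If also $\theta_{\hat a}\le t$, then
$$Z_{(1)}-Z_{(k)}\le Z_{(1)}-t\le q(k).$$
Hence $\hat k\ge k$ and $L\le t$, which proves (2). In particular, $\Pr(L>\theta^\star)\le\gamma$.

If $L\le\theta^\star$ and $a^\star\notin C_1$, then $\xi_{a^\star}<-q(1)$, which has probability at most $\gamma$. This proves the first claim. The third follows because
$$\Pr(Z_{(1)}-Z_{a^\star}>sU)\le E(Z_{(1)}-Z_{a^\star})/s=E\omega.$$

For the second claim, let $j=|\Pi^\star|$, and let $B\sim\mathrm{Bin}(j,1/2)$ count the optimal treatments with $\xi_a\ge0$. If $L\le\theta^\star$, then $\hat k=N(L)\ge B\vee1$. Missing an optimal treatment then requires $\xi_a<-q(B\vee1)$ for some $a\in\Pi^\star$. Conditioning on the signs of the $\xi_a$ and using (1), this has probability at most
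$$\gamma\,E\frac{j-B}{B\vee1}\le2\gamma\,E\frac{j-B}{B+1}=2\gamma(1-2^{-j}).\qquad\square$$

### B.2 Proof of Proposition 4

All four sets have the form $S(t)$ with $Z_{(1)}-2q(K)\le t\le Z_{(1)}$. For such sets,
$$|D|\le\big(2q(K)+\max_a|\xi_a|\big)/s,$$
which is bounded in $L^2$. It therefore suffices to prove the bounds with remainders that are $o_P(1)$ uniformly in $\theta$.

We may assume that $\max_a|\xi_a|\le2s$. We use $q(1)=o(s)$, $q(\hat k)=(u+o(1))s$ and $2\log\hat k=(u^2+o(1))s^2$.

**The singleton.** We have $\theta_{\hat a}\in[\theta^\star-4s,\theta^\star]$. Apply (2) at the points $\theta^\star-i$ for $i=0,\dots,\lceil4s\rceil$. The total failure probability is $O(s\gamma)\to0$. The smallest of these points that is at least $\theta_{\hat a}$ gives $L\le\theta_{\hat a}+1$. Thus $sD(C_0)\le q(\hat k)+1$.

**Thresholds below $L$.** Let $\kappa=1-s^{-2}$ and $W=K^{-1}\sum_ae^{\kappa\xi_a^2/2}$. Then $EW=s$, so $W\le s^2$ with probability tending to one. For any $t\le L$, the choice probabilities on $S(t)$ are at most $\Gamma/\hat k$. Jensen's inequality gives
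$$\exp\Big\{\frac\kappa2\Big(\sum_a\delta_a\xi_a\Big)^2\Big\}\le\frac{\Gamma KW}{\hat k}.$$
Hence $\sum_a\delta_a\xi_a\le(w+o_P(1))s$. Since $\theta_a\ge t-\xi_a$ on $S(t)$, we obtain, simultaneously for all $t\le L$,
$$D(S(t))\le(Z_{(1)}-t)/s+w+o_P(1).\tag{3}$$
This gives the bounds for $C_1$ and $C_2$.

**Thresholds above $L$.** Define
$$W_t=\frac1{N(t-1)}\sum_{a\in S(t)}e^{t-1-\theta_a},$$
with $0/0=0$. For fixed $t$, conditioning on $S(t-1)$ and using (1) with $y=1$ gives $EW_t\le1$. For $t\le Z_{(1)}$, Jensen's inequality gives
$$\sum_a\delta_a(t-1-\theta_a)\le\log\frac{\Gamma W_tN(t-1)}{N(t)}.$$
Using $\log W_t\le W_t$, we get
$$sD(S(t))\le(Z_{(1)}-t)+\big[\log N(t-1)-\log N(t)\big]+1+\log\Gamma+W_t .$$

Integrate over $t\in[L+1,Z_{(1)}]$. The first term contributes at most $q(\hat k)^2/2$. The bracket telescopes to at most
$$\int_L^{L+1}\log N(t)\,dt\le\log\hat k\le q(\hat k)^2/2.$$
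The remaining terms contribute $O_P(s)$. Indeed, the range of integration lies in the fixed interval $[\theta^\star-4s,\theta^\star+4s]$, over which $\int W_t\,dt$ has mean at most $8s$.

Substitute $t=Z_{(1)}-sy$. Adjusting the range of $y$ by an interval of length $o(1)$ yields
$$\int_0^uD\big(S(Z_{(1)}-sy)\big)\,dy\le u^2+o_P(1).$$
For $U\le u$, we have $C_U=S(Z_{(1)}-sU)$. For $U>u$, the threshold of $C_U$ lies in $[L-q(1),L]$, so (3) applies. Therefore
$$E[D(C_U)\mid Z]\le u^2+(1-u)(u+w)+o_P(1)=u+w-uw+o_P(1).\qquad\square$$

### B.3 Proof of Proposition 5

Let $g$ be a nonzero, real, even, smooth function supported in $[-1/2,1/2]$. Then $\psi=(g*g)/(g*g)(0)$ is the characteristic function of a density with finite moments of all orders.

Let $\Lambda=K^{\varepsilon/3}$, and let $\chi_1,\dots,\chi_K$ be i.i.d. with characteristic function $\psi(\cdot/\Lambda)$. For a fixed $p>\max\{1,3/\varepsilon\}$,
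$$d_K:=E\max_a|\chi_a|=O(K^{1/p}/\Lambda)\to0 .$$

Let $\mathsf k$ be the inverse Fourier transform of $\psi(t/\Lambda)e^{t^2/2}$. It is a real Schwartz function with integral one, and $\mathsf k*\varphi$ is the density of $\chi_a$. Four integrations by parts give $(1+y^4)|\mathsf k(y)|=O(\Lambda^5e^{\Lambda^2/2})$ uniformly in $y$. So $\int(1+|y|)|\mathsf k(y)|\,dy\le e^{\Lambda^2}$ for large $K$.

For $z\in\mathbb R^K$, define
$$H(z)=\int\max_a(z_a+y_a)\prod_a\mathsf k(y_a)\,dy .$$
Then $B_K:=\sup_z|H(z)-\max_az_a|$ is finite, and at most $Ke^{K\Lambda^2}$ for large $K$. By Fubini's theorem, $EH(Z)=E\max_a(\theta_a+\chi_a)$, which is within $d_K$ of $\theta^\star$. Set
$$\hat b=\frac1{Js}\sum_x\Big(\max_aZ_{xa}-H(Z_x)\Big)+\frac{\zeta_K}2,\qquad \zeta_K=\frac2s\Big(d_K+\frac{B_K}{\sqrt{J\gamma}}\Big).$$
The summands are independent and bounded by $B_K$, so Chebyshev's inequality gives the probability bound. Finally, $\log B_K=O(K^{1+2\varepsilon/3})=o(\log J)$, so $\zeta_K\to0$. $\square$

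### B.4 Upper bounds in Theorem 1

We use Proposition 4, $E\omega\ge0$ and $u^2+w^2=1$. The set $C_0$ has regret at most $(1+o(1))s$, which gives (a).

The two mixtures of Section 4.1 have the required coverage by Proposition 3. Up to $o(s)$, their regrets are at most
$$s\,E[u+(1-\alpha)w]\qquad\text{and}\qquad s\,E[(2-\alpha)u+(1-\alpha)w].$$
The Cauchy–Schwarz inequality gives (b). Part (c) follows because conditional coverage implies marginal coverage.

For (d), consider Algorithm 1. If $\hat b\ge b$, then $r(\hat b)\le r(b)$. Since $C_U\subseteq C_1$, the output then contains the set obtained from the same $U,V$ at the deterministic level $r(b)$. By Proposition 3, the marginal miscoverage is at most $\gamma+2\gamma+r(b)b\le\alpha$.

The function $r$ is $(4/\alpha)$-Lipschitz, so $r(\hat b)=r(b)+o_P(1)$ uniformly in $\theta$. Averaging Proposition 4 over the strata bounds the regret, divided by $s$, by
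$$\max_{u,w\ge0,\ u^2+w^2=1}\{u+w-r(b)uw\}-b+o(1).$$
If $r(b)=1$, this is at most $1+o(1)$, because $u+w-uw=1-(1-u)(1-w)$ and $b\ge0$.

Otherwise $r(b)b=\alpha'$, so $r(b)uw+b\ge2\sqrt{\alpha'uw}$. With $y=\sqrt{uw}\in[0,1/\sqrt2]$, the bound is at most the maximum of $\sqrt{1+2y^2}-2\sqrt{\alpha'}\,y$, plus $o(1)$. This function of $y$ is convex, with endpoint values $1$ and $\sqrt2(1-\sqrt{\alpha'})$. Since $\alpha'\to\alpha$, part (d) follows. $\square$

## C Lower bounds

### C.1 Priors

Fix $\beta\in(0,1)$, $u,w>0$ and $v\ge0$ such that
$$u^2<\beta,\qquad v^2<\beta,\qquad w^2<1-\beta .$$
Put $M=K^\beta$, $\ell=(v+w)s$ and $h=us$. For a law $\lambda$ on $\{0,\dots,T\}$, where $T\le K^{o(1)}$, define a prior $\nu_\lambda$ on one stratum in two steps.

1. Independently, each treatment is *good*, with mean $\ell$, with probability $M/K$. Otherwise it is *null*, with mean $0$.
2. Draw $I\sim\lambda$. Choose $I$ distinct treatments uniformly at random and reset their means to $\ell+h$. These treatments are *planted*.

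Let $Q_\lambda$ be the law of $Z$. The subscripts $0$ and $1$ denote the cases $I\equiv0$ and $I\equiv1$.

In the lemmas below, $C$ is any randomized function of $Z$, $\hat A$ is the clinician's choice from $C$, and
$$F=\{|C|\le M\log K\}.$$
All remainders are uniform in $C$.

**Lemma 1 (Coverage forces large sets).** *Under $\nu_0$, let $G$ be the set of good treatments.*

*(i) If $v=0$, then $\Pr(F)\le E\big[|G\setminus C|/(|G|\vee1)\big]+o(1)$.*

*(ii) For any admissible $v$, $\Pr(F)\le\Pr(G\not\subseteq C)+o(1)$.*

*Proof.* Given $(Z,C)$, the treatments are good independently with probabilities $p(Z_a)$, where
$$\frac{p(z)}{1-p(z)}=\frac M{K-M}\,e^{\ell z-\ell^2/2}.$$

(i) Let $t=\ell+\sqrt s$. Then $p(t)\le K^{\beta-1+w^2+o(1)}=o(1/\log K)$. Splitting the good treatments according to whether $Z_a>t$ gives
$$E\big[|G\cap C|\,\mathbf 1_F\big]\le M\bar\Phi(\sqrt s)+p(t)M\log K=o(M).$$
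The claim follows because $|G|\ge M/2$ with probability tending to one.

(ii) The number of treatments with $Z_a\ge ws$ is binomial, with mean at least $K\bar\Phi(ws)=K^{1-w^2+o(1)}\gg M\log K$. On $F$, outside an event of probability $o(1)$, at least $K^{1-w^2-o(1)}$ of them lie outside $C$. Each has
$$p(Z_a)\ge\tfrac12\min\{1,K^{\beta-1+w^2-v^2}\}.$$
The sum of these probabilities is at least $K^{\min\{1-w^2,\ \beta-v^2\}-o(1)}\to\infty$. So one of these treatments is good with conditional probability tending to one. $\square$

**Lemma 2 (Planted treatments are hidden).** *There is $c>0$ such that the following hold for large $K$.*

*(i) If $\lambda$ and $\lambda'$ have the same moments of orders $0,\dots,k$, then $\mathrm{TV}(Q_\lambda,Q_{\lambda'})\le K^{-c(k+1)}$.*

*(ii) Under $\nu_\lambda$, $\Pr(\hat A\text{ is planted})\le K^{-c}$.*

*Proof.* Under $Q_0$, the $Z_a$ are i.i.d. with a density $f(z)\ge(M/K)\varphi(z-\ell)$. Let $R(z)=\varphi(z-\ell-h)/f(z)$. Choose $\kappa>0$ with $c_1:=\beta-u^2-2u\kappa>0$, and put $\bar z=\ell+h+\kappa s$. Then
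$$R(z)\le K^{1-\beta}e^{h(z-\ell)-h^2/2}\le K^{1-c_1}\quad(z\le\bar z),\qquad \int_{\bar z}^\infty Rf=\bar\Phi(\kappa s)\le K^{-\kappa^2}.$$
Fix $0<c<\min\{\kappa^2,c_1/2\}$.

(i) Write $R(Z_a)-1=R_a^-+R_a^+$, where $R_a^-$ and $R_a^+$ are the centered versions of $R(Z_a)\mathbf 1\{Z_a\le\bar z\}$ and $R(Z_a)\mathbf 1\{Z_a>\bar z\}$. Under $Q_0$,
$$\|R_a^-\|_2^2\le K^{1-c_1},\qquad \|R_a^+\|_1\le2K^{-\kappa^2}.$$
Let $(\cdot)_j$ denote the falling factorial. Expanding the product of the $R(Z_a)$ over the planted set gives
$$\frac{dQ_\lambda}{dQ_0}=\sum_{j\ge0}\frac{E_\lambda(I)_j}{(K)_j}\,\Sigma_j,\qquad \Sigma_j=\sum_{\mathcal U\subseteq[K],\,|\mathcal U|=j}\ \prod_{a\in\mathcal U}(R_a^-+R_a^+).$$

Expand $\Sigma_j$ according to the set of $i$ indices that contribute a factor $R^+$. For each such set, the remaining sum is independent of these factors and consists of at most $K^{j-i}$ orthogonal products. Hence
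$$\|\Sigma_j\|_1\le\sum_{i=0}^j\big(K\|R_1^+\|_1\big)^i\big(\sqrt K\|R_1^-\|_2\big)^{j-i}\le K^j\big(2K^{-\kappa^2}+K^{-c_1/2}\big)^j.$$

The coefficients $E_\lambda(I)_j/(K)_j$ lie in $[0,(T/K)^j]$, and they agree for $\lambda$ and $\lambda'$ when $j\le k$. Since $T\le K^{o(1)}$, the $L^1$ distance between $Q_\lambda$ and $Q_{\lambda'}$ is at most $\sum_{j>k}K^{-cj}\le2K^{-c(k+1)}$.

(ii) Given $I=i\ge1$, order the planted treatments at random and condition on all but the first. The first, $a_1$, is uniform among $K-i+1$ treatments. Changing the law of $Z_{a_1}$ to $f$ gives
$$\Pr(\hat A=a_1,\ Z_{a_1}\le\bar z)\le\frac{K^{1-c_1}}{K-i+1}.$$
By symmetry among the planted treatments, $\Pr(\hat A\text{ is planted})\le T(2K^{-c_1}+K^{-\kappa^2})\le K^{-c}$. $\square$

**Lemma 3 (Large sets are costly).** *Under $\nu_\lambda$,*
$$E(\theta^\star-\theta_{\hat A})/s\ge u\Pr(I\ge1)+(v+w)\Pr(F^c)-o(1).$$

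*Proof.* We have
$$\theta^\star-\theta_{\hat A}\ge h\,\mathbf 1\{I\ge1,\ \hat A\text{ not planted}\}+\ell\,\mathbf 1\{\theta_{\hat A}=0,\ \theta^\star\ge\ell\}.$$
Lemma 2(ii) handles the first term. For the second, $\Pr(\theta^\star<\ell)\to0$, and diffuseness gives
$$\Pr(F^c,\ \theta_{\hat A}\ne0)\le\frac{\Gamma(M+T)}{M\log K}\to0.\qquad\square$$

**Lemma 4 (Matching moments).** *For each $\varepsilon>0$ there is an integer $d$ with the following property. For every $k\ge1$, there are laws $\lambda,\lambda'$ on $\{0,\dots,(k+1)^d\}$ with the same moments of orders $0,\dots,k$, such that $\lambda(0)\ge1-\varepsilon$ and $\lambda'(0)=0$.*

*Proof.* By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies
$$P(0)=\sum_{i=1}^{k+1}c_iP(i^d),\qquad c_i=\prod_{l\ne i}\frac{l^d}{l^d-i^d},$$
and $c_1>0$. For $d=2$,
$$|c_i|=\frac{2\,((k+1)!)^2}{(k+1-i)!\,(k+1+i)!}\le2.$$
For $d\ge2$, each factor with $l>i$ is at most its value at $d=2$. In absolute value, each factor with $l<i$ is at most $(l/i)^{d-2}$ times its value at $d=2$. Thus $|c_i|\le2i^{2-d}$ for $i\ge2$, and we can choose $d$, independently of $k$, so that $\sum_{i\ge2}|c_i|\le\varepsilon$.

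Form one measure with mass $1$ at $0$ and mass $\max\{-c_i,0\}$ at each $i^d$. Form another with mass $\max\{c_i,0\}$ at each $i^d$. They have the same moments of orders $0,\dots,k$, and their common total mass is at most $1+\varepsilon$. Normalizing proves the claim. $\square$

### C.2 Lower bounds in Theorem 1

**Breaking ties.** Fix $\theta$, and select an optimal treatment $a_x$ in each stratum with $\theta_x^\star>0$. Increase each $\theta_{xa_x}$ slightly, so that $a_x$ is uniquely optimal, and let the increase tend to zero. The law of $Z$ is continuous in $\theta$ in total variation, so marginal coverage implies
$$\frac1J\sum_{x:\,\theta^\star_x>0}\Pr(a_x\notin\hat C(x))\le\alpha .$$
Averaging over the selections gives
$$E\Big[\mathbf 1\{\theta_X^\star>0\}\,\frac{|\Pi^\star(X)\setminus\hat C(X)|}{|\Pi^\star(X)|}\Big]\le\alpha.\tag{4}$$

Now draw the strata independently from $\nu_\lambda$, and let $F$ refer to $\hat C(X)$. Given $I_X=0$, stratum $X$ follows $\nu_0$, and the other strata act as external randomness. Moreover $G=\Pi^\star(X)$ whenever $G\ne\emptyset$. Hence
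$$\Pr(F,\ I_X=0)\le\alpha+o(1).\tag{5}$$
Under marginal coverage with $v=0$, this follows from (4) and Lemma 1(i). Under strict coverage, it follows for any admissible $v$ from Lemma 1(ii).

In each part below, the Bayes regret bounds the worst-case regret from below. We let $K\to\infty$ before optimizing the constants.

**Part (a).** Use $\nu_1$ in every stratum. By Lemma 3, the regret is at least $(u-o(1))s$, and $u$ can be taken arbitrarily close to $1$.

**Part (b).** Fix a stratum and draw all the others from $\nu_1$. The induced rule in this stratum has the required coverage for a problem with $J=1$. By (5), $\Pr(F)\le\alpha+o(1)$ when this stratum follows $\nu_0$. By Lemma 2(i) with $k=0$, the same holds when it follows $\nu_1$.

Apply Lemma 3 and average over the strata. With $\nu_1$ in every stratum, the regret is at least
$$\big(u+(1-\alpha)(v+w)-o(1)\big)s .$$
Take $v=0$ for conditional coverage and $v=u$ for strict coverage. Every positive pair with $u^2+w^2<1$ is admissible for some $\beta$. The suprema over such pairs are $\sqrt{1+(1-\alpha)^2}$ and $\sqrt{(2-\alpha)^2+(1-\alpha)^2}$.

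**Part (c).** Take $v=0$, $k=\max\{1,\lceil\log J\rceil\}$, and $\lambda,\lambda'$ from Lemma 4. Then $T=(k+1)^d\le K^{o(1)}$. With $\nu_\lambda$ in every stratum, (5) gives $\Pr(F)\le\alpha+\varepsilon+o(1)$. By Lemma 2(i),
$$\mathrm{TV}\big(Q_\lambda^{\otimes J},Q_{\lambda'}^{\otimes J}\big)\le JK^{-c(k+1)}\to0.$$
So the same bound on $\Pr(F)$ holds with $\nu_{\lambda'}$ in every stratum. Under that prior, $I\ge1$ always, and Lemma 3 gives regret at least $(u+(1-\alpha-\varepsilon)w-o(1))s$. Let $\varepsilon\downarrow0$ and optimize over $u$ and $w$.

**Part (d), for any $J$.** Take $v=0$, $\lambda(0)=\sqrt\alpha$ and $\lambda(1)=1-\sqrt\alpha$. By (5), $\Pr(F\mid I_X=0)\le\sqrt\alpha+o(1)$.

Conditioning on $I_X=1$ instead changes only the law of $Z_X$, from $Q_0$ to $Q_1$. Lemma 2(i) therefore gives $\Pr(F)\le\sqrt\alpha+o(1)$. By Lemma 3, the regret is at least
$$\big((1-\sqrt\alpha)(u+w)-o(1)\big)s.$$
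Let $u,w\uparrow1/\sqrt2$ and combine with part (a). $\square$

## D Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

Use $\nu_0$ in every stratum, with $v=0$, $w=1-\beta$ and $\beta<\min\{\varepsilon,1\}$. By (5) and Lemma 3, a procedure with marginal coverage has Bayes regret at least $((1-\alpha)(1-\beta)-o(1))s$.

Choose $\kappa>0$ with $\beta+\kappa<\sqrt\beta$. In a given stratum, some null treatment exceeds $(1+\kappa)s$ with probability at most $K^{-2\kappa}$. No good treatment exceeds this level with probability at most
$$\exp\{-M\bar\Phi((\beta+\kappa)s)\}=\exp\big\{-K^{\beta-(\beta+\kappa)^2+o(1)}\big\}.$$
The plug-in policy therefore has Bayes regret $O(sK^{-2\kappa})$. By Markov's inequality, its regret is at most $K^{-\kappa}$ on a set of parameters of prior probability $1-o(1)$.

All regrets are at most $s$ under this prior. So some parameter in that set gives the covering procedure regret at least $((1-\alpha)(1-\beta)-o(1))s$. Multiplying by $\tau$ proves the claim. $\square$

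### D.2 Proof of Proposition 2

We use the same parameter in every stratum. Let $c_K\ge0$ be the interval width in units of $\tau$. Recall that the maximum of $K^\beta$ independent standard normals is $(\sqrt\beta+o_P(1))s$.

(i) GLB returns $S(Z_{(1)}-c_K)$. Let $\theta_1\downarrow0$, with all other means equal to $0$. The coverage converges to $\Pr(\max_{a\ge2}\xi_a-\xi_1\le c_K)$. This tends to $0$ along any sequence with $\limsup c_K/s<1$, and in particular at the nominal level, where $c_K$ is constant. So coverage requires $c_K\ge(1-o(1))s$.

Now take $\theta_1=(2-\varepsilon)s$ with $\varepsilon\in(0,1)$, and all other means $0$. With probability tending to one, the threshold is at most $(1-\varepsilon/2)s$, and the number of null treatments above it diverges. The clinician then chooses treatment $1$ with vanishing probability, so the regret is $(2-\varepsilon-o(1))s$. Let $\varepsilon\downarrow0$.

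(ii) Take $M=\lceil K^{1-\rho}\rceil$ treatments of mean $\ell$, one of mean $\ell+h$, and the rest of mean $0$, where
$$\ell=(1-\varepsilon)s\sqrt{\frac\rho{1-\rho}},\qquad h=(1-\varepsilon)s\sqrt{\frac{1-\rho}\rho}.$$
The first-fold noise has variance $1/\rho$, so its maximum over the $M$ treatments is $(1+o_P(1))h/(1-\varepsilon)$. With probability tending to one, the benchmark therefore has mean at most $\ell$. Its second-fold estimate is then at most $\ell+O_P(1)$.

The second-fold noise has variance $1/(1-\rho)$. So with probability tending to one, at least $K^{1-(1-\varepsilon)^2\rho-o(1)}\gg M$ null treatments are kept. By diffuseness, the clinician chooses a null treatment with probability tending to one. The regret is
$$(1-o(1))(\ell+h)=\frac{(1-\varepsilon-o(1))\,s}{\sqrt{\rho(1-\rho)}}.$$
Letting $\varepsilon\downarrow0$ completes the proof. $\square$
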